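# The Exact Smoothing Error of Convex Clustering: Graph Minors, Feature Selection and Parameter Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex clustering groups data by making cluster centers coincide. Smoothing its fusion penalty with a parameter $\mu$ gives a fast algorithm. However, it also moves the centers, and the standard estimate of this error is only $O(\sqrt\mu)$. In this paper, we determine the exact order of the error. Unless it vanishes, the order is one of $\mu,\mu^{2/3},\mu^{4/7},\ldots$, with exponents $\theta_m=2^m/(2^{m+1}-1)$. On any given weight graph, the exponents that occur are precisely $\theta_0,\ldots,\theta_\kappa$, where $\kappa$ is an explicit minor-monotone parameter of the graph. Feature selection removes this dependence: for $n$ points with at least $n-1$ features, the worst exponent is $\theta_{2n-3}$ on every connected graph, even a tree. For almost all data, the error is $O(\mu)$ at fixed tuning parameters, $O(\mu^{2/3})$ uniformly along a clustering path, and $O(\mu^{4/7})$ uniformly over both tuning parameters. The last two rates are attained on open sets of data.

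## 1 Introduction

Convex clustering attaches a center to every data point and penalizes the distances between centers along the edges of a weight graph [1, 2]. Points with equal centers form a cluster. A further group lasso penalty lets the method discard features [3]. Zhou, Du and Cai [4] solve this problem with an algorithm named Sproga, which applies Nesterov's smoothing [5] to the fusion penalty and a proximal step to the feature penalty. The same strategy had been used for structured regression [6]. Their analysis controls the objective value. The clusters, however, are read from the centers, which generally no longer coincide after smoothing. It is therefore natural to ask how far smoothing moves the centers, and what decides this distance.

Strong convexity gives the bound $O(\sqrt\mu)$. Smoothing is a Tikhonov regularization of the dual problem, so the bound improves to $O(\mu)$ under a source condition [7]. Other sharp results also require regularity. Jiang and Vavasis [8] certify clusters at non-fusion values of the penalty, and Ho, Lin and Jordan [9] prove a dual error bound for the Euclidean penalty under a nondegeneracy assumption. Vaiter et al. [10] show, for a broad class of penalties, that the data at which the active structure changes form a null set. These results do not give the smoothing error at degenerate data, or uniformly along a path through fusion values.

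Degenerate problems are better understood in conic optimization. Sturm [11] obtained error bounds that lose a square root at each step of facial reduction, and our lower bounds use this mechanism. Tanigawa [12] related the number of steps to graph structure in matrix completion. Basu and Mohammad-Nezhad [13] studied central paths through Puiseux series, a tool we also use. The closest result on smoothing known to us is due to Wang, Zhang and Xu [14], who found a bias of order $\mu^{2/3}$ for pseudo-Huber smoothing of the nuclear norm along a line.

In this paper, we find the exact rates for the problem that Sproga solves, with no regularity assumption. The worst-case bounds hold for all data and have explicit polynomial constants. To our knowledge, these bounds, their dependence on graph minors, and the uniform rates along paths are new.

## 2 Methods

### 2.1 Convex clustering formulation

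Let $X=[x_1,\ldots,x_n]\in\mathbb R^{p\times n}$ be the data, with $n\ge2$. Let $G$ be a connected simple graph on $\{1,\ldots,n\}$ with edge set $\mathcal E$. Fix edge weights $\omega_e>0$ and feature weights $\nu_k>0$. For a matrix $U=[u_1,\ldots,u_n]$ and an oriented edge $e=(i,j)$, put $A_eU=u_i-u_j$. For a feature $k$, let $A_kU$ be the $k$th row of $U$. Given $\lambda>0$ and $\gamma\ge0$, write
$$c_e=\lambda\omega_e,\qquad c_k=\gamma\nu_k,\qquad W=\sum_{e\in\mathcal E}c_e .$$
All norms are Euclidean or Frobenius norms. The smoothed objective of [4] is
$$F_\mu(U)=\tfrac12\|U-X\|^2+\sum_e c_eH_\mu(A_eU)+\sum_kc_k\|A_kU\|,\tag{1}$$
where $H_\mu(v)=\max_{\|z\|\le1}\{\langle z,v\rangle-\frac\mu2\|z\|^2\}$. The case $\mu=0$ is the original problem. We denote the minimizer by $U_\mu$ and study the *smoothing error*
$$\varepsilon(\mu)=\|U_\mu-U_0\|.$$
Both objectives are 1-strongly convex and $0\le F_0-F_\mu\le W\mu/2$, so
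$$\varepsilon(\mu)\le\sqrt{W\mu/2}.\tag{2}$$

### 2.2 Convergence rate and the weight graph

For integers $m\ge0$, let
$$\theta_m=\frac{2^m}{2^{m+1}-1},\qquad\text{so that}\qquad \frac1{\theta_m}=2-2^{-m}.$$
These numbers decrease from $1$ to $1/2$, and no other exponent can occur.

**Theorem 1.** *For every $X$, $\lambda$ and $\gamma$, either $U_\mu=U_0$ for all small $\mu$, or there are an integer $m\ge0$ and a matrix $B\ne0$ such that $U_\mu=U_0+\mu^{\theta_m}B+o(\mu^{\theta_m})$.*

The proof is in Appendix B. To say which $m$ occur, we call two disjoint vertex sets adjacent if an edge joins them.

**Definition.** A *cascade of length $m$* in $G$ is a sequence of disjoint, nonempty, connected vertex sets $S_0,\ldots,S_{m+1}$ such that

- $S_j$ is adjacent to $S_{j-1}$ for every $j\ge1$, and
- $S_j$ is also adjacent to $S_0\cup\cdots\cup S_{j-2}$ for every $j\ge2$.

The largest length of a cascade is denoted by $\kappa(G)$.

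A cascade is a minor of $G$, so $\kappa$ cannot increase when edges are deleted or contracted.

**Theorem 2.** *Let $\gamma=0$ and $\kappa=\kappa(G)$.*

*(a) For every $p$, every $X$ and every $\mu>0$,*
$$\varepsilon(\mu)\le 3n^{3/2}\,W\,(\mu/W)^{\theta_\kappa}.$$

*(b) If $p\ge2$, then for each $m\in\{0,\ldots,\kappa\}$ there is a planar data set, independent of $\mu$, with $\varepsilon(\mu)\asymp\mu^{\theta_m}$ as $\mu\to0$.*

The proof is in Appendix C. By Theorems 1 and 2, the exponents on $G$ are exactly $\theta_0,\ldots,\theta_{\kappa(G)}$, whatever the positive weights and the dimension $p\ge2$.

The following heuristic explains the exponents. Smoothing opens a fused edge to length $\rho_0\approx\mu$. A neighboring group on the verge of splitting off responds by moving a distance $\rho_1$ in a perpendicular direction, at cost $\rho_0^2/\rho_1$. This disturbs the next group, and so on. Equating the costs $\rho_{j-1}^2/\rho_j$ with the fidelity cost $\rho_m^2$ gives $\rho_m\approx\mu^{\theta_m}$.

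### 2.3 Feature selection

Although the feature penalty is not smoothed, it can pass a disturbance from one edge to another without any cycle in the graph.

**Theorem 3.** *Let $\gamma>0$, $\overline W=W+\max_kc_k$ and $\theta=\theta_{2n-3}$.*

*(a) For every $p$, every $X$ and every $\mu>0$,*
$$\varepsilon(\mu)\le4\sqrt{n^3+p}\;\overline W\,(\mu/\overline W)^{\theta}.$$

*(b) If $p\ge n-1$, there is a data set, independent of $\mu$, with $\varepsilon(\mu)\asymp\mu^\theta$ as $\mu\to0$.*

The proof is in Appendix D. On a tree with $p\ge n-1$, any positive $\gamma$ thus lowers the worst exponent from $1$ to $\theta_{2n-3}$.

### 2.4 Convergence rate for typical data

The worst data are exceptional. In practice, however, one searches over $(\lambda,\gamma)$, and the search passes through degenerate values. We write $\varepsilon(\mu;\lambda,\gamma)$ to show the parameters.

**Theorem 4.** *Let $\mathcal P\subset[0,\infty)^2$ be a compact semialgebraic set of dimension $d\in\{0,1,2\}$.*

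*(a) For Lebesgue-almost every $X$,*
$$\sup_{(\lambda,\gamma)\in\mathcal P}\varepsilon(\mu;\lambda,\gamma)=O(\mu^{\theta_d}).$$

*(b) Suppose that $G$ has a cycle and $p\ge2$. If $\mathcal P=I\times\{0\}$ for an interval $I$ of positive length, the supremum is $\asymp\mu^{2/3}$ for almost every $X$ in a nonempty open set. If $d=2$, it is $\asymp\mu^{4/7}$ for almost every $X$ in a nonempty open set.*

The proof is in Appendix E. Each continuously varying parameter therefore costs one step in the sequence $1,2/3,4/7$. The constants depend on $X$ and $\mathcal P$. Part (a) does not use connectivity. It also covers the filtered k-NN weights of [4] with fixed $\nu_k$, because that rule can produce only finitely many weighted graphs.

### 2.5 Parameter selection

Suppose that the centers are needed to accuracy $\delta$. Bound (2) asks for $\mu$ of order $\delta^2$. For $\gamma=0$, Theorem 2 shows that $\mu$ of order $\delta^{2-2^{-\kappa}}$ suffices, and that no smaller power suffices for all data when $p\ge2$. The standard choice is thus nearly forced in the worst case when $\kappa$ is large. For almost all data, Theorem 4 permits $\mu$ of order $\delta$, $\delta^{3/2}$ or $\delta^{7/4}$ when zero, one or two parameters vary.

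Clusters can be extracted by declaring an edge fused when $\|A_eU_\mu\|\le\tau$. If $\tau\ge\sqrt2\,\varepsilon(\mu)$ and $\tau\to0$, this rule is eventually exact. The order of this threshold cannot be improved. For the data constructed in Theorem 2(b), $U_0=0$ and the columns of $U_\mu$ sum to zero. If the declared edges connected $G$, we would have $\varepsilon(\mu)\le n^{3/2}\tau$. Every threshold $\tau=o(\mu^{\theta_m})$ therefore splits the single true cluster for all small $\mu$.

## 3 Examples

The examples in this section are worked out by hand, and we report no simulations.

A cascade of length $m$ yields a minor with $m+2$ vertices and $m$ independent cycles. Hence
$$\kappa(G)\le\min\{n-2,\ |\mathcal E|-n+1\}.$$
A cascade of length one is a triangle minor. A cascade of length two is a minor isomorphic to $K_4$ less an edge, which exists exactly when two cycles share an edge. This gives the first two rows of the table. For the other rows, take $S_0$ to be one rail of the grid or a hub, and take the other sets to be single vertices along a path.

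| Weight graph | $\kappa$ | Worst exponent for $\gamma=0$ |
|---|---|---|
| Tree | $0$ | $1$ |
| Has a cycle, but no two cycles share an edge | $1$ | $2/3$ |
| $2\times l$ grid | $l-1$ | $2^{l-1}/(2^l-1)$ |
| Wheel or complete graph | $n-2$ | $2^{n-2}/(2^{n-1}-1)$ |

The smallest nontrivial instance of Theorem 2(b) is the triangle with $c_e=1$ and data $(-1,-1)$, $(1,-1)$, $(0,2)$. Here $U_0=0$. By symmetry, the smoothed centers are $(-a,-b)$, $(a,-b)$, $(0,2b)$. With $L=\sqrt{a^2+9b^2}$, the optimality conditions for small $\mu$ are
$$a+\frac{2a}{\mu}+\frac aL=1,\qquad b+\frac{3b}{L}=1 .$$
They give $a\sim\mu/2$ and $b\sim a^2/(18b^2)$. Therefore $\varepsilon(\mu)\sim\sqrt6\,(\mu^2/72)^{1/3}$.

## 4 Conclusion

We have determined the rates at which smoothed convex clustering approaches the exact solution. The worst rate is set by cascades in the weight graph, or by the number of points alone when features are selected in high dimension. For almost all data, the guaranteed rate depends only on how many parameters are tuned. Our lower bounds take the weights as given before the data. We have not determined the exact worst exponent for $\gamma>0$ and $p<n-1$.

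## Appendix A: Optimality conditions and two lemmas

Throughout the appendices, $g$ ranges over edges and features, $U=U_\mu$, $\varepsilon=\varepsilon(\mu)$ and $r_g=\|A_gU\|$. When $\gamma=0$ the features are dropped, except in the proof of Theorem 4(a). Limits are taken as $\mu\to0$, and $C$ denotes constants independent of $\mu$.

The map $\mu\mapsto U_\mu$ is semialgebraic. It is continuous on $[0,\infty)$ by the argument for (2). We use the following standard facts [15].

- A semialgebraic subset of the line is a finite union of points and intervals.
- A semialgebraic function of one variable is $C^1$ outside a finite set. If it is bounded near $0^+$, it has a convergent expansion there in powers of $\mu^{1/N}$ for some integer $N$.
- Semialgebraic maps do not increase dimension.

Let $\mathbb P$ be the projection onto the unit ball. The optimality condition for (1) is
$$X-U=\sum_gc_gA_g^*z_g,\qquad z_e=\mathbb P(A_eU/\mu),\qquad z_k\in\partial\|\cdot\|(A_kU).\tag{3}$$
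A *certificate* is a family $z_g^*\in\partial\|\cdot\|(A_gU_0)$ with $X-U_0=\sum_gc_gA_g^*z_g^*$. Every limit point of $(z_g)$ is a certificate. For any certificate,
$$U-U_0=\sum_gc_gA_g^*(z_g^*-z_g).\tag{4}$$
Moreover, up to a term independent of $V$, the objective $F_\mu(V)$ equals
$$\Phi_\mu(V)=\tfrac12\|V-U_0\|^2+\sum_gc_g\phi_g(A_gV),\tag{5}$$
where
$$\phi_e(v)=H_\mu(v)+\tfrac\mu2\|z_e^*\|^2-\langle z_e^*,v\rangle\ge0,\qquad \phi_k(v)=\|v\|-\langle z_k^*,v\rangle\ge0.$$
Suppose that $\|z_g^*\|=1$, that $\langle z_g^*,v\rangle>0$, and that $\|v\|\ge\mu$ if $g$ is an edge. With $v^\perp$ the part of $v$ orthogonal to $z_g^*$,
$$\phi_g(v)=\frac{\|v^\perp\|^2}{\|v\|+\langle z_g^*,v\rangle}\asymp\frac{\|v^\perp\|^2}{\|v\|}.\tag{6}$$

For a unit vector $y$ and $\|z\|\le1$, we have
$$\|y-z\|^2\le2\langle y,y-z\rangle.\tag{7}$$
If $\|z_e-y\|\le\Delta\le1/2$, then $A_eU=r_ez_e/\|z_e\|$ gives
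$$r_e\ge\mu/2,\qquad\langle y,A_eU\rangle\ge r_e/2,\qquad\operatorname{dist}(A_eU,\mathbb Ry)\le2\Delta r_e.\tag{8}$$

Call $g$ *small* if it is an edge with $r_g\le\mu$ or a feature with $r_g=0$, and *large* otherwise. Call $\mu$ *regular* if, near $\mu$, the path is $C^1$ and the set of small indices is constant. All but finitely many $\mu$ are regular. Put $Y_\mu=\mu\,dU_\mu/d\mu$. For $\theta>1/2$, integration shows that
$$\|Y_s\|\le Ks^\theta\ \text{ for all regular } s\le\mu\quad\Longrightarrow\quad\varepsilon(\mu)\le2K\mu^\theta.\tag{9}$$

**Lemma 1.** *Let $\mu$ be regular. Call $V$ admissible if $A_gV=A_gU$ for every small $g$. For every admissible $V$,*
$$\|Y_\mu\|^2\le Q(V):=\|V\|^2+\sum_{g\text{ large}}c_g\frac{\operatorname{dist}(A_gV,\mathbb RA_gU)^2}{r_g}.$$

*Proof.* Write $Y=Y_\mu$, and let $Q(\cdot,\cdot)$ be the bilinear form of $Q$. Pair (3) with a fixed matrix $Z$ that vanishes on the small features, and apply $\mu\,d/d\mu$. This gives
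$$Q(Y,Z)+\frac1\mu\sum_{e\text{ small}}c_e\langle A_eY-A_eU,A_eZ\rangle=0 .$$
Both $Y$ and $V$ vanish on the small features, so we may take $Z=Y-V$. The sum then becomes a sum of squares, and $Q(Y,Y-V)\le0$. By Cauchy–Schwarz, $\|Y\|^2\le Q(Y)\le Q(V)$. ∎

The proof allows features with weight zero to be either kept or dropped.

**Lemma 2.** *Let $S$ be a connected vertex set, and let $V$ satisfy $\|A_eV\|<1$ for all edges $e$ inside $S$. If $\sum_{e\subset S}c_eA_e^*(z_e-A_eV)\to0$, then $A_eU/\mu\to A_eV$ for these edges.*

*Proof.* We may assume that $S$ contains an edge. Let $Z=U/\mu-V$, $t=\max_{e\subset S}\|A_eZ\|$ and $\beta=1-\max_{e\subset S}\|A_eV\|$. After subtracting a common vector, the columns of $Z$ in $S$ have norm at most $nt$. Pairing the hypothesis with $Z$ therefore gives
$$\sum_{e\subset S}c_e\langle\mathbb P(A_eV+A_eZ)-\mathbb P(A_eV),A_eZ\rangle\le o(1)\,t.$$
The map $\mathbb P$ is monotone and is the identity within distance $\beta$ of $A_eV$. So each inner product is at least $\|A_eZ\|\min\{\|A_eZ\|,\beta\}$. Hence $\min\{t,\beta\}\to0$. ∎

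## Appendix B: Proof of Theorem 1

Expand
$$U_\mu=U_0+\sum_{i=1}^s\mu^{\alpha_i}B_i+o(\mu),\qquad0<\alpha_1<\cdots<\alpha_s=1,$$
where $B_i\ne0$ for $i<s$ and $B_s$ may vanish. In (5), take $z^*$ to be a limit point of $(z_g)$. There are three types of index.

1. If $A_gU_0\ne0$, then $z_g^*$ is its direction. By (6), $\phi_g(A_gV)=O(\|V-U_0\|^2)$ near $U_0$.
2. If $A_gU_0=0$ and $A_gB_i=0$ for all $i<s$, then $z_g^*=\mathbb P(A_gB_s)$ for an edge and $z_g^*\in\partial\|\cdot\|(A_gB_s)$ for a feature. In both cases $\phi_g(\mu A_gB_s)=0$.
3. Otherwise, let $i(g)<s$ be the first index with $A_gB_i\ne0$. Then $z_g^*$ is the direction of $A_gB_{i(g)}$. If some $A_gB_j$ is not parallel to $z_g^*$, let $j(g)$ be the first such index, and call the interval $[i(g),j(g)]$ a *link*.

For a link, (6) gives
$$\phi_g(A_gU_\mu)\asymp\mu^{2\alpha_{j(g)}-\alpha_{i(g)}}.\tag{10}$$

Let $h(i)$ be the largest number of links in $[i,s]$ with disjoint interiors. Then $h$ is nonincreasing, $h(s)=0$, and $h(i(g))\ge h(j(g))+1$ for each link. Put $m=h(1)$, $\theta=\theta_m$ and
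$$b_l=2\theta-2^l(2\theta-1),\qquad\text{so that}\qquad 1=b_0>\cdots>b_m=\theta,\quad 2b_l-b_{l+1}=2\theta.\tag{11}$$
For a large constant $K$, consider
$$V=U_0+\sum_{i=1}^sK^{s-i}\mu^{b_{h(i)}}B_i .$$
We have $\|V-U_0\|=O(\mu^\theta)$, so the terms of type 1 in $\Phi_\mu(V)$ are $O(\mu^{2\theta})$. The terms of type 2 vanish. For type 3, the choice of $K$ ensures that
$$\langle z_g^*,A_gV\rangle\ge\mu^{b_{h(i(g))}}\ge\mu\qquad(\mu\le1).$$
The orthogonal part of $A_gV$ is zero if $g$ has no link, and is $O(\mu^{b_{h(j(g))}})$ otherwise. By (6) and (11), these terms are also $O(\mu^{2\theta})$. Hence
$$\Phi_\mu(U_\mu)\le\Phi_\mu(V)=O(\mu^{2\theta}).\tag{12}$$

If $m=0$, then (12) gives $\varepsilon=O(\mu)$, so $s=1$. If $B_1\ne0$, the theorem holds with exponent $\theta_0$. If $B_1=0$, then $\Phi_\mu(U_0)=0$ for small $\mu$, so $U_\mu=U_0$.

If $m\ge1$, then $B_1\neq0$ and (12) gives $\alpha_1\ge\theta$. By (10) and (12), every link satisfies $\alpha_{i(g)}\le2\alpha_{j(g)}-2\theta$. Take $m$ links with disjoint interiors and pass through them from right to left, starting from $\alpha_s=b_0$. The exponent at the left end of the $l$th link is at most $b_l$. Hence $\alpha_1\le b_m=\theta$, and so $\alpha_1=\theta_m$. ∎

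## Appendix C: Proof of Theorem 2

**Part (a).** For $\mu>W$, the claim follows from (2). Let $\mu\le W$ be regular. For an integer $m\ge0$, define
$$\eta=W(\mu/W)^{2\theta_m}\le\mu,\qquad R_0=\mu,\qquad R_{j+1}=R_j^2/\eta.\tag{13}$$
The sequence $R_j=\eta(\mu/\eta)^{2^j}$ is nondecreasing, and $R_m^2=W\eta$. In this appendix we take $m=\kappa$.

Let $T$ be a minimum spanning tree for the lengths $r_e$. For an edge $f$, let $P_f$ be the path in $T$ between its ends. Then $r_t\le r_f$ for all $t\in P_f$. For $J\subset T$, let $V_J$ be the matrix whose first column is zero and which satisfies $A_tV_J=A_tU$ for $t\in J$ and $A_tV_J=0$ for $t\in T\setminus J$. Then
$$\|V_J\|^2\le n^3\max_{t\in J}r_t^2,\qquad\|A_fV_J\|\le n\max_{t\in P_f\cap J}r_t,\tag{14}$$
and $A_fV_J=A_fU$ whenever $P_f\subset J$.

For distinct tree edges, write $t\to t'$ if some $f\notin T$ satisfies $t,t'\in P_f$ and $\eta r_f\le r_t^2$. Let $J$ be the set of tree edges reachable from the small tree edges, including those edges themselves. Every small edge $f$ has $P_f\subset J$, so $V_J$ is admissible.

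*Claim: every edge of $J$ is reached in at most $\kappa$ steps.*

Take a shortest path $t_0\to\cdots\to t_l$ from the set of small tree edges, with witnesses $f_1,\ldots,f_l$. Minimality gives $t_i\notin P_{f_j}$ for $i>j$. Contract all tree edges other than $t_0,\ldots,t_l$. This leaves a tree whose $l+2$ vertices are connected vertex sets of $G$. Name the ends of $t_0$ as $S_0$ and $S_1$.

Suppose inductively that $t_0,\ldots,t_{j-1}$ form a subtree on $S_0,\ldots,S_j$ in which $S_j$ is a leaf with edge $t_{j-1}$. The image of $P_{f_j}$ is a path that uses only $t_0,\ldots,t_j$ and contains both $t_{j-1}$ and $t_j$. So $t_j$ attaches a new leaf $S_{j+1}$ to the subtree, and the path begins at this leaf. The rest of the path lies in the old subtree and contains $t_{j-1}$. Its two ends are therefore distinct, and one of them is $S_j$. The edges $t_j$ and $f_j$ join these two ends to $S_{j+1}$.

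Thus $S_0,\ldots,S_{l+1}$ is a cascade, and $l\le\kappa$. This proves the claim.

Along such a path, $r_{t_j}\le r_{f_j}\le r_{t_{j-1}}^2/\eta$. Hence $r_t\le R_\kappa$ for all $t\in J$. An edge $f$ contributes nothing to $Q(V_J)$ if $P_f\subset J$ or $f\in T\setminus J$. For any other edge, every $t\in P_f\cap J$ satisfies $r_t^2<\eta r_f$, since otherwise $P_f\subset J$. By (14), such an edge contributes at most $c_fn^2\eta$. Therefore
$$\|Y_\mu\|^2\le n^3R_\kappa^2+n^2W\eta\le2n^3W^2(\mu/W)^{2\theta_\kappa},$$
and (9) proves (a).

**Part (b).** Take a cascade $S_0,\ldots,S_{m+1}$. Since $G$ is connected, we can enlarge the sets until they partition the vertices. Let $E_j$ be the set of edges from $S_j$ to earlier sets, oriented so that their first vertex is in $S_j$. Let $y_1,y_2,\ldots$ alternate between two orthonormal vectors. Put $z_e^*=y_j$ on $E_j$ and $z_e^*=0$ on the edges inside a set, and define
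$$X=\sum_ec_eA_e^*z_e^*.$$
Then $U_0=0$, with certificate $z^*$.

For the upper bound, take $b_l$ from (11). Let $V$ have the constant column $\sum_{i=1}^j\mu^{b_{i-1}}y_i$ on $S_j$. Inner edges and edges of $E_1$ contribute zero to $\Phi_\mu(V)$. For $e\in E_j$ with $j\ge2$,
$$A_eV=\mu^{b_{j-1}}y_j+O(\mu^{b_{j-2}}),$$
so this edge contributes $O(\mu^{2\theta_m})$ by (6) and (11). Hence $\varepsilon^2\le2\Phi_\mu(V)=O(\mu^{2\theta_m})$.

For the lower bound, let $\Delta_j=\max_{e\in E_j}\|z_e-y_j\|$. Sum the columns of (4) over $S_j$ and take the inner product with $y_j$. The inner edges cancel, and (7) gives
$$\Delta_j^2\le C\Big(\varepsilon+\sum_{i>j}\Delta_i\Big).$$
By downward induction,
$$\Delta_j=O\big(\varepsilon^{2^{-(m+2-j)}}\big).\tag{15}$$
In particular, all $\Delta_j$ tend to zero. By (4), Lemma 2 applies to each $S_j$ with $V=0$. So the centers within each $S_j$ lie within $o(\mu)$ of one another.

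Choose an edge $t_j$ from $S_j$ to $S_{j-1}$, and let $\ell_j=r_{t_j}$. Then $\ell_j\ge\mu/2$ and $A_{t_j}U=\ell_j(y_j+o(1))$. We show by induction that
$$\ell_{j-1}\le C\Delta_j\ell_j\qquad(2\le j\le m+1).\tag{16}$$
Let $f$ join $S_j$ to $S_a$, where $a\le j-2$. The earlier cases of (16) give $\ell_i=o(\ell_{j-1})$ for $i<j-1$. Therefore
$$A_fU-A_{t_j}U=\sum_{i=a+1}^{j-1}A_{t_i}U+o(\mu)=\ell_{j-1}(y_{j-1}+o(1)).$$
Take the inner product with $y_{j-1}$, which is orthogonal to $y_j$, and apply (8) to $f$ and $t_j$. We obtain
$$(1-o(1))\ell_{j-1}\le2\Delta_j(r_f+\ell_j)\le4\Delta_j(\ell_j+\ell_{j-1}),$$
which proves (16). Finally, $\ell_{m+1}\le\sqrt2\,\varepsilon$, so (15) and (16) yield
$$\mu/2\le\ell_1\le C\Delta_2\cdots\Delta_{m+1}\,\varepsilon\le C\varepsilon^{2-2^{-m}}.\qquad∎$$

## Appendix D: Proof of Theorem 3

**Part (a).** By (2), it suffices to consider $\mu\le\overline W$. Let $\mu$ be regular. Use (13) with $\overline W$ in place of $W$ and with $m=2n-3$. Let $T$, $P_f$ and $V_J$ be as in Appendix C.

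Among the $n-1$ disjoint intervals $(R_j,R_{j+2}]$, $j=0,2,\ldots,2n-4$, there is one that contains no length of a tree edge, provided some tree edge is small. Otherwise no edge is small, so $V=0$ is admissible and $Y_\mu=0$. We may therefore fix such a $j$, and put
$$J=\{t\in T:r_t\le R_j\},\qquad\mathcal F=\{k:r_k\le R_{j+1}\}.$$
Let $V$ agree with $U$ in the rows of $\mathcal F$ and with $V_J$ in the other rows. This matrix is admissible. We bound the three parts of $Q(V)$ using (14).

First, $\|V\|^2\le(p+n^3)R_{j+1}^2\le(p+n^3)\overline W\eta$.

Second, an edge $f$ with $P_f\subset J$ contributes zero. Any other edge has $r_f>R_{j+2}$ and
$$\|A_fV\|^2\le2pR_{j+1}^2+n^2R_j^2\le(2p+n^2)\eta R_{j+2}.$$
So the edges contribute at most $(2p+n^2)W\eta$.

Third, the features in $\mathcal F$ contribute zero. The others contribute at most
$$\max_kc_k\cdot\|V_J\|^2/R_{j+1}\le n^3\eta\max_kc_k .$$

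Altogether, $\|Y_\mu\|^2\le3(n^3+p)\overline W\eta$, and (9) proves (a).

**Part (b).** Number the vertices so that each vertex after the first has an earlier neighbor. For $1\le k\le n-1$, let $E_k$ be the nonempty set of edges $(k+1,i)$ with $i\le k$. Write $\mathbf e_i$ for the standard basis vectors. Put $z_e^*=\mathbf e_k\in\mathbb R^p$ for $e\in E_k$. For the features, put
$$z_k^*=\mathbf e_{k+2}\in\mathbb R^n\ \ (k\le n-2),\qquad z_{n-1}^*=\mathbf 1/\sqrt n,\qquad z_k^*=0\ \ (k\ge n).$$
Let $X=\sum_gc_gA_g^*z_g^*$, so that $U_0=0$. Define
$$\Delta_k=\max_{e\in E_k}\|z_e-z_e^*\|,\qquad\Gamma_k=\|z_k-z_k^*\|.$$

We apply (7) to three parts of (4): the sum of row $n-1$, the entry $(k,k+1)$, and, for $k\le n-2$, the entry $(k,k+2)$. They give, respectively,
$$\Gamma_{n-1}^2\le C\varepsilon,\qquad\Delta_k^2\le C\Big(\varepsilon+\Gamma_k+\sum_{i>k}\Delta_i\Big),\qquad\Gamma_k^2\le C\Big(\varepsilon+\sum_{i>k}\Delta_i\Big).$$
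Hence the $i$th member of the list $\Gamma_{n-1},\Delta_{n-1},\ldots,\Gamma_1,\Delta_1$ is $O(\varepsilon^{2^{-i}})$.

Choose $t_k\in E_k$ and let $\ell_k=r_{t_k}$. Row $k$ of $U$ equals $r_kz_k$, and $z_k^*$ is constant on the vertices $1,\ldots,k+1$. So the $k$th coordinate of $A_{t_k}U$ is at most $2\Gamma_kr_k$. By (8), it is at least $\ell_k/2$.

For $k\le n-2$, the $k$th coordinate of $A_{t_{k+1}}U$ is at least $(1-2\Gamma_k)r_k$. By (8), it is at most $2\Delta_{k+1}\ell_{k+1}$. Thus, for small $\mu$,
$$\ell_k\le4\Gamma_kr_k,\qquad r_k\le4\Delta_{k+1}\ell_{k+1}.$$
Chaining these inequalities and using $r_{n-1}\le\varepsilon$, we get
$$\mu/2\le\ell_1\le C\,\Gamma_1\Delta_2\Gamma_2\cdots\Delta_{n-1}\Gamma_{n-1}\,\varepsilon\le C\varepsilon^{2-2^{-(2n-3)}}.$$
Part (a) supplies the matching upper bound. ∎

## Appendix E: Proof of Theorem 4

**Part (a).** Here we keep all indices $g$, including those of weight zero. Fix $X$. Consider any sequence of triples $(\lambda,\gamma,\mu)$ with $(\lambda,\gamma)\in\mathcal P$, with $\mu$ regular, and with $\mu\to0$. By (3), the minimizers $U$ are bounded. Pass to a subsequence along which $(\lambda,\gamma)$, $U$ and all $z_g$ converge, and all ratios among $\mu$, $1$ and the numbers $\max\{r_g,\mu\}$ converge in $[0,\infty]$.

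The indices then split into classes $I_0,I_1,\ldots,I_h,I_\infty$, where $I_0$ and $I_\infty$ may be empty. We have $r_g=O(\mu)$ on $I_0$, $r_g\asymp\rho_j$ on $I_j$, and $r_g\asymp1$ on $I_\infty$. The scales satisfy
$$\mu=\rho_0\ll\rho_1\ll\cdots\ll\rho_h\ll\rho_{h+1}=1 .$$
Let $\mathcal H_j$ be the sum of the ranges of $A_g^*$ over $g\in I_0\cup\cdots\cup I_j$, and let $\Pi_j$ be the orthogonal projection onto it. For these $g$ we have $A_g\Pi_j=A_g$, and together these maps are injective on $\mathcal H_j$. Hence $\|\Pi_0U\|=O(\mu)$, and $\|\Pi_jU\|\asymp\rho_j$ for $1\le j\le h$.

*The number of scales bounds the error.* Every small index eventually lies in $I_0$, so each $\Pi_jU$ is admissible. Lemma 1 gives
$$\|Y_\mu\|^2\le C\rho_j^2/\rho_{j+1}\qquad(0\le j\le h).$$
Raise the $j$th inequality to the power $2^{h-j}$ and multiply. The intermediate scales cancel, leaving
$$\|Y_\mu\|\le C\mu^{\theta_h}.\tag{17}$$

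*Each intermediate scale costs one dimension.* Along a further subsequence, $\Pi_jU/\|\Pi_jU\|$ converges for each $1\le j\le h$. The limit $B_j$ is a unit vector in $\mathcal H_j\cap\mathcal H_{j-1}^\perp$. Also $U\to B_\infty\in\mathcal H_h^\perp$. For $g\in I_j$ with $j\in\{1,\ldots,h,\infty\}$, we have $A_gB_j\neq0$, and $z_g$ tends to its direction. The limit of (3) is therefore
$$X=B_0+B_\infty+\sum_{j\in\{1,\ldots,h,\infty\}}\ \sum_{g\in I_j}c_gA_g^*\frac{A_gB_j}{\|A_gB_j\|}\qquad\text{for some }B_0\in\mathcal H_0 .$$
The tuple $(B_0,\ldots,B_h,B_\infty)$ lies in a product of two subspaces and $h$ spheres, of total dimension $np-h$. The weights come from a point of $\mathcal P$. Hence $X$ lies in a semialgebraic set of dimension at most $np-h+d$, which depends only on $\mathcal P$ and the ordered partition into classes.

Discard these sets for the finitely many partitions with $h>d$. Their union is a null set. For any remaining $X$, (17) shows that every sequence as above has a subsequence with $\|Y_\mu\|=O(\mu^{\theta_d})$. So this bound holds uniformly on $\mathcal P$ for small regular $\mu$, and (9) proves (a).

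**Part (b).** In view of (a), only the lower bounds are needed. Take a spanning tree, and delete one of its edges on the cycle formed by a non-tree edge. This splits the vertices into connected sets $S$ and $S'$ joined by at least two edges $f$ and $f'$. Orient all cut edges from $S$ to $S'$.

Let $\bar x$ be the mean of the data. When $v=\sum_{i\in S}(x_i-\bar x)$ is nonzero, define
$$y=v/\|v\|,\qquad\lambda=\|v\|\Big/\sum_{e\text{ cut}}\omega_e .$$
Solving the Laplace equations on $S$ and $S'$ gives a unique matrix $V$, with zero column sum on each side, such that
$$X-\bar x\mathbf 1^T=\sum_{e\text{ cut}}c_eA_e^*y+\sum_{e\text{ inner}}c_eA_e^*A_eV.\tag{18}$$
The quantities $y$, $\lambda$ and $V$ depend continuously on $X$. Impose the open conditions
$$\|A_eV\|<1\ \text{ on inner edges},\qquad A_fV-A_{f'}V\notin\mathbb Ry.\tag{19}$$

In the first case, take $\gamma=0$ and require $\lambda$ to be interior to $I$. In the second case, require $y_1\ne0$ and $0<\bar x_1/\nu_1<\bar x_k/\nu_k$ for all $k\geq2$. Then take $\gamma=\sqrt n\,\bar x_1/\nu_1$ and require $(\lambda,\gamma)$ to be interior to $\mathcal P$. In both cases the resulting set of data is open. It is nonempty, because we can choose $\lambda,y,V,\bar x$ first and define $X$ by (18).

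For such data, every column of $U_0$ equals $\bar x-\gamma\nu/\sqrt n$. A certificate is given by $y$ on cut edges, $A_eV$ on inner edges, and $\mathbf 1/\sqrt n$ on features. Let $\Delta=\max_{e\text{ cut}}\|z_e-y\|$. Let $\Gamma=\max_k\|z_k-z_k^*\|$, with $\Gamma=0$ in the first case. Summing the columns of (4) over $S$ and using (7) gives
$$\Delta^2\le C(\varepsilon+\Gamma).$$

In the first case, $\Delta=O(\varepsilon^{1/2})$ and every cut edge has $r_e=O(\varepsilon)$.

In the second case, the rows $k\ge2$ of $U_0$ are nonzero, so $\|z_k-z_k^*\|=O(\varepsilon)$ for these rows. Row 1 of $U_0$ is zero. Summing row 1 of (4) and using (7) gives $\Gamma=O(\varepsilon^{1/2})$, and hence $\Delta=O(\varepsilon^{1/4})$. For a cut edge, the first coordinate of $A_eU$ equals $r_e(y_1+o(1))$ and has absolute value at most $2\Gamma\varepsilon$. Hence $r_e=O(\varepsilon^{3/2})$.

By (8), the distance from $A_fU-A_{f'}U$ to $\mathbb Ry$ is therefore $O(\varepsilon^{3/2})$ in the first case and $O(\varepsilon^{7/4})$ in the second.

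On the other hand, $\Delta$ and $\Gamma$ tend to zero, so (4) shows that Lemma 2 applies on $S$ and on $S'$. The map $A_f-A_{f'}$ is a signed sum of maps $A_e$ over inner edges. Thus
$$A_fU-A_{f'}U=\mu\,\big(A_fV-A_{f'}V+o(1)\big).$$
By (19), the distance from this vector to $\mathbb Ry$ is at least a constant multiple of $\mu$. Hence $\mu=O(\varepsilon^{3/2})$ in the first case and $\mu=O(\varepsilon^{7/4})$ in the second. ∎
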